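# Legendre Gradient Tracking for Decentralized Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study decentralized online learning with smooth, strongly convex losses. Existing horizon-free dynamic regret bounds, including that of Generalized Gradient Tracking (GGT), have coefficients that deteriorate as the network grows. We show that the coefficients can be made independent of the network if changes in the local gradients are measured by their electrical energy. The proposed Legendre Gradient Tracking (LGT) algorithm achieves this on every connected graph and needs no tuning to the graph. For the squared tracking error, we determine exactly which coefficients any deterministic algorithm can guarantee, and LGT attains all the optimal pairs. For the dynamic regret, it is optimal within a factor of four. As a consequence, arbitrary data streams placed at random on a three-dimensional torus can be learned with no penalty for the size of the network. Finally, when all $n$ nodes run the same linear time-invariant recursion, $\Theta(\log n)$ states per node are necessary and sufficient for such a guarantee. In particular, no tuning of the optimized GGT algorithm achieves it.

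## I. Introduction

Decentralized learning is most attractive when the network is large. Each node keeps its own data stream and talks only to its neighbors, while the network follows the minimizer of the average loss. Gradient tracking methods do this with a dynamic regret that is controlled by the variation of the problem rather than by the horizon [1]–[4].

Sharma and Rajawat [1] unify many of these methods in the GGT framework. Their bound involves the squared path length $C_{K,2}$ of the minimizers and the squared variation $D_{K,2}$ of the local gradients at the minimizers. They compute its coefficient by a semidefinite program for the network at hand, and minimize it over four parameters to obtain the optimized GGT (oGGT) algorithm. Their aim is to match centralized performance.

Large networks stand in the way of this aim. The known coefficients grow with the inverse spectral gap [5]. They also charge a transfer of data between two neighbors as much as a change that splits the network into opposing halves. This raises the question of whether a single guarantee can hold on all networks, and what the best such guarantee is.

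We answer both questions. Let $E_K$ be the cumulative energy of the cheapest flows that route the changes in the local gradients through the graph. For $\mu$-strongly convex losses with condition number $\kappa$, LGT satisfies

$$
\frac1n\sum_{k=1}^K\sum_{i=1}^n\|x_i^k-x^{k,\star}\|^2\le\frac{(\kappa+1)^2}{4}\,C_{K,2}+\frac{\kappa+1}{\mu^2}\,\frac{E_K}{n}
$$

on every connected network (Theorem 1). The first term is the bound for centralized online gradient descent. Neither coefficient can be lowered while keeping the other, even by nonlinear algorithms with unlimited memory and messages. Theorem 3 gives the entire tradeoff between them in closed form.

LGT has a memory that grows with time. A time-invariant version with logarithmically many states loses only an absolute constant, and only in the second term (Theorem 2). Logarithmically many states are also necessary (Theorem 4).

Sec. II formulates the problem and reviews earlier work. Sec. III develops the algorithms, and Sec. IV gives the regret bounds and their converses. Sec. V works out a tracking example, and Sec. VI concludes. The longer proofs are in the appendices.

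*Notations:* Bold vectors stack one $d$-dimensional block per node, and $n\times n$ matrices act on them blockwise. We write $\|\mathbf g\|_{\mathbf A}^2=\mathbf g^{\mathsf T}\mathbf A\mathbf g$, and $\mathbf A^\dagger$ is the pseudoinverse. The generating function of a sequence is $\hat{\mathbf x}(\zeta)=\sum_{k\ge1}\mathbf x^k\zeta^k$. "Disk" and "circle" mean $|\zeta|<1$ and $|\zeta|=1$. The imaginary unit is $\mathrm i$, and $c$ denotes positive absolute constants.

## II. Problem Formulation

Consider a connected undirected graph on $n$ nodes. The mixing matrix $\mathbf W$ is symmetric and doubly stochastic, and its off-diagonal entries are positive exactly on the edges. The Laplacian $\mathcal L=\mathbf I-\mathbf W$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le2$. We put $\chi=\max\{4,1/\lambda_2\}$.

In round $k$, node $i$ plays $x_i^k\in\mathbb R^d$, observes $\nabla f_i^k(x_i^k)$, and exchanges messages once with its neighbors. The observed gradients are stacked in $\boldsymbol\nabla^k$. Let $x^{k,\star}$ minimize $f^k=\frac1n\sum_if_i^k$. The dynamic regret and the tracking error are

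$$
\mathbf{Reg}^K=\frac1n\sum_{k=1}^K\sum_{i=1}^n\big(f^k(x_i^k)-f^k(x^{k,\star})\big),\qquad
\mathbf{Err}^K=\frac1n\sum_{k=1}^K\sum_{i=1}^n\|x_i^k-x^{k,\star}\|^2. \tag{1}
$$

If $f^k$ is $L$-smooth, then $\mathbf{Reg}^K\le\frac L2\mathbf{Err}^K$.

Let $\boldsymbol\nabla^{k,\star}$ stack the gradients $\nabla f_i^k(x^{k,\star})$. Set $x^{0,\star}=0$ and $\boldsymbol\nabla^{0,\star}=\mathbf 0$, and define

$$
\delta^k=x^{k,\star}-x^{k-1,\star},\qquad \mathbf g^k=\boldsymbol\nabla^{k,\star}-\boldsymbol\nabla^{k-1,\star}.
$$

Our variation measures are

$$
C_{K,2}=\sum_{k=1}^K\|\delta^k\|^2,\qquad D_{K,2}=\sum_{k=1}^K\|\mathbf g^k\|^2,\qquad E_K=\sum_{k=1}^K\|\mathbf g^k\|^2_{\mathcal L^\dagger}. \tag{2}
$$

The first two are those of [1], with the initial condition included as the term $k=1$.

The blocks of $\mathbf g^k$ sum to zero, so they can be viewed as currents injected at the nodes. By Thomson's principle [7], $\|\mathbf g^k\|_{\mathcal L^\dagger}^2$ is the least energy $\sum_e\|\varphi_e\|^2/W_e$ of a flow $\varphi$ that carries these currents. We always have

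$$
\tfrac12D_{K,2}\le E_K\le\chi D_{K,2}.
$$

The right inequality can be very loose. A transfer of $u$ across one edge costs at most $\|u\|^2/W_e$, however large the network is.

### A. Review of decentralized optimization algorithms

EXTRA [8], NIDS [9] and gradient tracking [10], [11] remove the bias of decentralized gradient descent by accumulating a correction. Chebyshev-type acceleration improves the dependence on the spectral gap, provided that the gap is known [12], [13]. Berthier, Bach and Gaillard [14] accelerate the averaging of a fixed vector with Jacobi polynomials, a family that contains the Legendre polynomials. Here the polynomials serve a different purpose: they form the kernel of a feedback loop that runs forever.

We borrow two viewpoints. The description of gradients by a sector constraint comes from [15], as it does in [1]. The separation of an algorithm into a gradient method and a consensus filter is studied in [16].

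### B. Review of decentralized online learning algorithms

Table I lists the closest guarantees. Yuan, Xu and Ling [5] make the role of the network explicit, in terms of the largest one-step drifts $\Delta_x$ of the minimizer and $\Delta_g$ of the optimal gradients. Ling and Ribeiro [17] analyze dynamic ADMM through the drift of the optimal multipliers. The norm of that drift is of the same type as in $E_K$, but their contraction factor depends on the graph. Eshraghi and Liang [18] remove the gradient variation on compact domains by communicating several times per round. Sharp network dependence has also been studied for static regret on bounded domains [19], [20]. For one node, the worst-case steady error of optimally tuned online gradient descent is $(\kappa+1)\Delta_x/2$ [6].

**Table I.** Guarantees for smooth, strongly convex losses. The dependence on $\mu$ and $L$ is suppressed.

| Algorithm | Guarantee | Role of the network |
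|---|---|---|
| [2]–[4] | Regret $\mathcal O(1+\text{path length}+\text{gradient variation})$ | Constants and step size depend on the gap |
| Gradient tracking [5] | Steady error $\mathcal O(\chi^2\Delta_x+\Delta_g)$, for $\mathbf W\succeq0$ | Step size $\mathcal O(\chi^{-2})$ |
| GGT, oGGT [1] | Regret $\mathcal O(C_{K,2}+D_{K,2})$ if a matrix inequality is feasible | Coefficient computed for each $\mathbf W$ |
| LGT (this work) | Regret $\mathcal O(C_{K,2}+E_K/n)$ | Coefficients and parameters independent of $\mathbf W$ |

Effective resistance also governs the variance of noise-driven consensus [21]. Tegling et al. [22] show that one extra state per node does not improve the scaling of that variance. Those results concern white noise and linear dynamics, whereas the losses here are adversarial. To our knowledge, neither a network-independent bound of the form above nor its converses were previously known.

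## III. Legendre Tracking Algorithm

Starting from $\mathbf x^1=\mathbf s^1=\mathbf 0$, our algorithms perform the updates

$$
\mathbf s^{k+1}=\mathbf s^k+\sum_{j=1}^kH_j(\mathcal L)\,\mathbf x^{k+1-j},\qquad
\mathbf x^{k+1}=\mathbf x^k-\eta\boldsymbol\nabla^k-\beta\,\mathbf s^{k+1}. \tag{3}
$$

Each $H_j$ is a polynomial of degree at most $j$ with $H_j(0)=0$. The degree condition makes (3) decentralized, because the iterate $\mathbf x^{k+1-j}$ has had $j$ exchanges in which to spread. We call $H(\zeta,\lambda)=\sum_{j\ge1}H_j(\lambda)\zeta^j$ the kernel.

The choice $H=\lambda\zeta$ gives a classical primal-dual method. It corrects a persistent disagreement in the eigenspace of $\lambda$ with gain $H(1,\lambda)=\lambda$, which is too weak when $\lambda$ is small. We would like the gain to be of order $\sqrt\lambda$. Although $\sqrt{\mathcal L}$ is not a local operator, it is a sum of local operators applied at increasing delays.

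With $P_j$ the Legendre polynomials, LGT uses

$$
H_1(\lambda)=\lambda,\qquad H_j(\lambda)=\frac{P_{j-2}(1-\lambda)-P_j(1-\lambda)}{2j-1}\quad(j\ge2). \tag{4}
$$

Recall that $\sum_jP_j(w)\zeta^j=(1-2w\zeta+\zeta^2)^{-1/2}$ and that

$$
jP_j(w)=(2j-1)wP_{j-1}(w)-(j-1)P_{j-2}(w). \tag{5}
$$

Multiplying the generating function by $1-2w\zeta+\zeta^2$ and using (5) gives

$$
H(\zeta,\lambda)=\sqrt{(1-\zeta)^2+2\lambda\zeta}-(1-\zeta). \tag{6}
$$

In particular, $H(1,\lambda)=\sqrt{2\lambda}$.

**Algorithm 1: LGT**

1. **Require** $\eta$ and $\beta$. **Initialize** $\mathbf x^1=\mathbf s^1=\mathbf 0$.
2. **For** $k=1,2,\dots$ and each node $i$:
   - **Play** $x_i^k$ and observe $\nabla f_i^k(x_i^k)$.
   - **Send** block $i$ of $P_{k-t}(\mathbf W)\mathbf x^t$, for each $t\le k$, to the neighbors.
   - **Compute** block $i$ of $P_{k-t+1}(\mathbf W)\mathbf x^t$ by (5).
   - **Update** $s_i^{k+1}$ and $x_i^{k+1}$ by (3) and (4).

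Algorithm 1 sends $k$ vectors in round $k$. The following version, denoted LGT$_J$, has fixed memory and message size. Choose an integer $0\le J\le\log_4\chi$, and define the scales

$$
\omega_*=\tfrac12\chi^{-1/2},\qquad \omega_j=\tfrac12\chi^{-j/(2J)}\quad(0\le j<J).
$$

Any upper bound on $\chi$ may be used in its place. For each scale $\omega$, with $\rho=1-\omega$ and zero initial values, run

$$
\begin{aligned}
\mathbf u_\omega^{k+1}&=\rho(\mathbf I+\mathbf W)\mathbf u_\omega^k-\rho^2\mathbf u_\omega^{k-1}+\mathcal L\mathbf x^k,\\
\mathbf y_\omega^{k+1}&=\rho(\mathbf I+\mathbf W)\mathbf y_\omega^k-\rho^2\mathbf y_\omega^{k-1}+\mathbf u_\omega^{k+1}.
\end{aligned}
$$

The second recursion is omitted for $\omega_*$. The first update in (3) is replaced by

$$
\mathbf s^{k+1}=\mathbf s^k+\omega_*\mathbf u_{\omega_*}^{k+1}+\sum_{j<J}\omega_j^3\,\mathbf y_{\omega_j}^{k+1}.
$$

Each node keeps $4J+4$ state vectors and sends $2J+2$ vectors per round. With $Q_\omega=(1-\rho\zeta)^2+\rho\lambda\zeta$, the kernel is

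$$
H=\zeta\Phi,\qquad \Phi(\zeta)=\frac{\omega_*\lambda}{Q_{\omega_*}}+\sum_{j<J}\frac{\omega_j^3\lambda}{Q_{\omega_j}^2}. \tag{7}
$$

## IV. Regret Rate Analysis

### A. Assumptions

**Assumption 1.** Every $f_i^k:\mathbb R^d\to\mathbb R$ is $L$-smooth and $\mu$-strongly convex, where $0<\mu<L$.

We assume no bound on the domain, the gradients or the one-step variations. The weaker curvature assumption of [1] is treated in Corollary 2. Throughout,

$$
\kappa=\frac L\mu,\qquad \eta=\frac2{L+\mu},\qquad q=\frac{\kappa-1}{\kappa+1}.
$$

### B. Compact Form

Let $\mathbf e^k=\mathbf x^k-\mathbf 1\otimes x^{k,\star}$ and $\mathbf v^k=\mathbf e^k-\eta(\boldsymbol\nabla^k-\boldsymbol\nabla^{k,\star})$, with $\mathbf v^0=\mathbf 0$. The map $x\mapsto x-\eta\nabla f_i^k(x)$ is $q$-Lipschitz, so

$$
\|\mathbf v^k\|\le q\|\mathbf e^k\|. \tag{8}
$$

For $k\ge0$, the second update in (3) reads

$$
\mathbf e^{k+1}+\beta\mathbf s^{k+1}=\mathbf v^k-\eta\boldsymbol\nabla^{k,\star}-\mathbf 1\otimes\delta^{k+1}.
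$$

Since $H(\zeta,0)=0$, the first update gives $(1-\zeta)\hat{\mathbf s}=H(\zeta,\mathcal L)\hat{\mathbf e}$. Define $B(\zeta,\lambda)=1-\zeta+\beta H(\zeta,\lambda)$. Then, as formal power series,

$$
B(\zeta,\mathcal L)\,\hat{\mathbf e}=\zeta(1-\zeta)\hat{\mathbf v}-\eta\zeta\hat{\mathbf g}-(1-\zeta)\,\mathbf 1\otimes\hat\delta. \tag{9}
$$

### C. Preliminary Results

The first lemma reduces the analysis to a scalar inequality on the circle.

**Lemma 1.** Let $q<r<1$. Suppose that, for each nonzero eigenvalue $\lambda$, the function $B(\cdot,\lambda)$ is analytic and zero-free in the disk, is continuous on its closure, and satisfies

$$
|B(\zeta,\lambda)|^2\ge r^2|1-\zeta|^2+\gamma(\lambda)^2\qquad(|\zeta|=1) \tag{10}
$$

with $\gamma(\lambda)>0$. Then, under Assumption 1,

$$
\mathbf{Err}^K\le\frac{r^2}{r^2-q^2}\left(\frac{C_{K,2}}{1-r^2}+\frac{\eta^2}n\sum_{k=1}^K\|\gamma(\mathcal L)^{-1}\mathbf g^k\|^2\right),
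$$

where $\gamma(\mathcal L)^{-1}$ acts on the zero-sum subspace.

*Proof.* Truncate $\hat{\mathbf v}$, $\hat{\mathbf g}$ and $\hat\delta$ at degree $K$, and solve (9) for $\hat{\mathbf e}$. This does not change $\mathbf e^1,\dots,\mathbf e^K$. Now pass to an orthonormal eigenbasis of $\mathcal L$.

For $\lambda>0$, the function $1/B$ is bounded and analytic in the disk. On the circle, (10) and the Cauchy–Schwarz inequality give

$$
\|\hat e_\lambda\|^2=\frac{\|(1-\zeta)\hat v_\lambda-\eta\hat g_\lambda\|^2}{|B|^2}\le\frac{\|\hat v_\lambda\|^2}{r^2}+\frac{\eta^2\|\hat g_\lambda\|^2}{\gamma(\lambda)^2}.
$$

For $\lambda=0$ we have $\hat g_0=0$ and $\hat e_0=\zeta\hat v_0-\sqrt n\,\hat\delta$. Hence

$$
\|\hat e_0\|^2\le\frac{\|\hat v_0\|^2}{r^2}+\frac{n\|\hat\delta\|^2}{1-r^2}.
$$

Sum over the eigenbasis and apply Parseval's identity. By (8), the terms in $\hat v$ contribute at most $(q^2/r^2)\,n\,\mathbf{Err}^K$. Moving them to the left proves the lemma. ∎

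**Lemma 2.** For $0<\beta<1/2$, the Legendre kernel satisfies the conditions on $B$ in Lemma 1, with $r^2=1-2\beta$ and $\gamma(\lambda)^2=2\beta^2\lambda$.

*Proof.* For $0<\lambda\le2$, the polynomial under the root in (6) has its zeros on the circle. So $B$ is analytic in the disk and continuous on its closure. Write

$$
B=(1-\zeta)(1-\beta+\beta Z),\qquad Z^2=1+\frac{2\lambda\zeta}{(1-\zeta)^2},\qquad Z(0)=1.
$$

In the disk, the Koebe function $\zeta/(1-\zeta)^2$ omits $(-\infty,-1/4]$. As $\lambda\le2$, the function $Z^2$ omits $(-\infty,0]$. Therefore $\operatorname{Re}Z>0$, and $B$ has no zero in the disk.

On the circle, for $\zeta\ne1$, we have $\operatorname{Re}Z\ge0$ and $Z^2=1-2\lambda/|1-\zeta|^2$, which is real. It follows that

$$
|1-\beta+\beta Z|^2\ge(1-\beta)^2+\beta^2|Z|^2\ge(1-\beta)^2-\beta^2Z^2=1-2\beta+\frac{2\beta^2\lambda}{|1-\zeta|^2}.
$$

This is (10). The case $\zeta=1$ follows by continuity. ∎

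**Lemma 3.** For $\beta=(1-q)/1000$, the kernel (7) satisfies the conditions of Lemma 1 with $r^2=q$ and $\gamma(\lambda)\ge c(1-q)\chi^{-1/2}$. If $J\ge1$, then also $\gamma(\lambda)\ge c(1-q)\chi^{-1/(2J)}\sqrt\lambda$.

The proof is in Appendix A.

### D. Regret Analysis

For $0<\beta<(1-q^2)/2$, define

$$
a(\beta)=\frac{1-2\beta}{2\beta\,(1-2\beta-q^2)},\qquad b(\beta)=\frac{\eta^2}{\beta}\,a(\beta). \tag{11}
$$

**Theorem 1.** Under Assumption 1, on every connected network and for all $d$ and $K$, LGT satisfies

$$
\mathbf{Err}^K\le a(\beta)\,C_{K,2}+b(\beta)\,\frac{E_K}n.
$$

In particular, for $\beta=1/(\kappa+1)$,

$$
\mathbf{Err}^K\le\frac{(\kappa+1)^2}4C_{K,2}+\frac{\kappa+1}{\mu^2}\frac{E_K}n,\qquad
\mathbf{Reg}^K\le\frac{L(\kappa+1)^2}8C_{K,2}+\frac{\kappa(\kappa+1)}{2\mu}\frac{E_K}n. \tag{12}
$$

*Proof.* Combine Lemmas 1 and 2. The choice $\beta=1/(\kappa+1)$ gives $1-2\beta=q$ and $a(\beta)=(1-q)^{-2}$. ∎

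The next corollary expresses the bound in the measures of [1]. Let $\bar R=\operatorname{tr}(\mathcal L^\dagger)/(n-1)$, which is half the average effective resistance between distinct nodes.

**Corollary 1.** Fix any $n$ streams of losses satisfying Assumption 1, and assign them to the nodes by a uniformly random permutation. Then LGT with $\beta=1/(\kappa+1)$ satisfies

$$
\mathbb E\,\mathbf{Reg}^K\le\frac{L(\kappa+1)^2}8C_{K,2}+\frac{\kappa(\kappa+1)}{2\mu}\,\bar R\,\frac{D_{K,2}}n.
$$

*Proof.* The permutation does not affect $C_{K,2}$ or $D_{K,2}$. Averaging $\mathcal L^\dagger$ over all permutations of the nodes gives $\bar R(\mathbf I-\frac1n\mathbf 1\mathbf 1^{\mathsf T})$. Hence $\mathbb E\,E_K=\bar RD_{K,2}$. ∎

With uniform weights, $\bar R$ is $\Theta(\log n)$ on two-dimensional tori and $\Theta(1)$ on three-dimensional tori. On the same graphs, $\chi$ is $\Theta(n)$ and $\Theta(n^{2/3})$.

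In [1], the local losses need not be strongly convex. Instead, $f_i^k(x)-\frac12x^{\mathsf T}M_ix$ is convex for matrices $M_i\succeq0$ that are available offline.

**Corollary 2.** Suppose that this condition holds, that each $f_i^k$ is $L$-smooth, and that $\bar M=\frac1n\sum_iM_i\succeq\mu I$. Stack the blocks $\bar M-M_i$ into $\mathbf N\in\mathbb R^{nd\times d}$, and put $\varsigma^2=\frac1n\|\mathbf N^{\mathsf T}\mathcal L^\dagger\mathbf N\|$. Run LGT on the losses $f_i^k(x)+\frac12x^{\mathsf T}(\bar M-M_i)x$, with the parameters of (12) computed for $(\mu,2L)$. Then

$$
\mathbf{Reg}^K\le\frac{L(2\kappa+1)^2}8C_{K,2}+\frac{\kappa(2\kappa+1)}\mu\left(\frac{E_K}n+\varsigma^2C_{K,2}\right).
$$

*Proof.* The modified losses are $\mu$-strongly convex and $2L$-smooth, and their average is still $f^k$. Their gradient increments are $\mathbf g^k+\mathbf N\delta^k$, so their energy is at most $2E_K+2n\varsigma^2C_{K,2}$. Apply the first bound in (12) and then $\mathbf{Reg}^K\le\frac L2\mathbf{Err}^K$. ∎

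Here $\varsigma^2$ is the energy needed to spread the curvature evenly, and some such term is unavoidable. Suppose that half of a cycle has zero losses and the other half has losses $\mu\|x-x^{k,\star}\|^2$. Then $E_K=0$, but a constant fraction of the nodes cannot learn of a jump in $x^{k,\star}$ for $\Omega(n)$ rounds.

Lemmas 1 and 3, together with $\eta^2/(1-q)^3=(\kappa+1)/(2\mu^2)$, give the fixed-memory guarantee.

**Theorem 2.** There is an absolute constant $c_1$ such that, under Assumption 1, LGT$_J$ with $\beta=(1-q)/1000$ satisfies

$$
\mathbf{Err}^K\le\frac{(\kappa+1)^2}4C_{K,2}+c_1\frac{\kappa+1}{\mu^2n}\min\big\{\chi D_{K,2},\ \chi^{1/J}E_K\big\}.
$$

For $J=0$, only the first entry of the minimum applies.

For $J=\lfloor\log_4\chi\rfloor$ we have $\chi^{1/J}\le16$. So $\mathcal O(\log\chi)$ states recover (12) up to a constant in the second term. For $J=0$, the algorithm sends two vectors per round, as gradient tracking does, and its path-length term is already independent of the network. We have not tried to make $c_1$ small.

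### E. Optimality of LGT

Fix $\mu<L$. We call a pair $(a,b)$ of nonnegative numbers *attainable for* $\mathbf{Err}$ if there is a constant $c_0$ with the following property. For every $\mathbf W$, $d$ and $K$, some deterministic algorithm guarantees

$$
\mathbf{Err}^K\le aC_{K,2}+b\frac{E_K}n+c_0\left(\frac{D_{K,2}}n+\|x^{1,\star}\|^2+\frac{\|\boldsymbol\nabla^{1,\star}\|^2_{\mathcal L^\dagger}}n\right) \tag{13}
$$

for all losses satisfying Assumption 1. Attainability for $\mathbf{Reg}$ is defined in the same way. The algorithm may depend on $\mathbf W$, $d$ and $K$. It may use any measurable update rules and messages of any size. Allowing the term in $c_0$ only strengthens the converse.

**Theorem 3.**

1. The pair $(a,b)$ is attainable for $\mathbf{Err}$ if and only if $a\ge a(\beta)$ and $b\ge b(\beta)$ for some $\beta\in(0,(1-q^2)/2)$.
2. If $(a,b)$ is attainable for $\mathbf{Reg}$, then $a\ge\frac L8a(\beta)$ and $b\ge\frac L4b(\beta)$ for some such $\beta$.

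Sufficiency in part 1 is Theorem 1, and the rest is proved in Appendix B. Since LGT attains $(\frac L2a(\beta),\frac L2b(\beta))$ for $\mathbf{Reg}$, its regret coefficients are optimal within a factor of four.

**Corollary 3.** Every pair attainable for $\mathbf{Err}$ satisfies

$$
a\ge\frac{(\kappa+1)^2}4,\qquad b\ge\frac{27}{32}\,\frac{\kappa+1}{\mu^2}.
$$

If the first inequality is an equality, then $b\ge(\kappa+1)/\mu^2$.

*Proof.* With $r^2=1-2\beta$, we have $1/a(\beta)=1+q^2-r^2-q^2/r^2\le(1-q)^2$. Equality holds only when $r^2=q$. This proves the first and last claims.

For the second claim, write $2\beta=(1-q)(1+t)$ with $-1<t<q$. Then

$$
\frac{\mu^2b(\beta)}{\kappa+1}=\frac{1+qt/(q-t)}{(1+t)^2}\ge\frac1{(1-t)(1+t)^2}\ge\frac{27}{32}.\qquad∎
$$

The weight $1/\lambda$ in $E_K$ therefore cannot be improved near zero. Indeed, a weight that is $o(1/\lambda)$ at zero and locally bounded elsewhere is at most $b/\lambda+c_0$, with $b$ arbitrarily small.

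It remains to ask whether a tuned GGT algorithm could do as well. Following [25], an *$m$-state linear algorithm* for $d=1$ has the form

$$
\begin{aligned}
\mathbf z^{k+1}&=(A_0\otimes\mathbf I+A_1\otimes\mathbf W)\mathbf z^k+(B_0\otimes\mathbf I+B_1\otimes\mathbf W)\boldsymbol\nabla^k,\\
\mathbf x^k&=(C_0\otimes\mathbf I+C_1\otimes\mathbf W)\mathbf z^k,\qquad\mathbf z^1=\mathbf 0\in\mathbb R^{mn}.
\end{aligned} \tag{14}
$$

The real coefficients in (14) may depend on the network. On a cycle, every variant in [1, Table II], including oGGT, has this form with $m=3$. LGT$_J$ has this form with $m=4J+4$.

**Theorem 4.** Consider the cycle on $n$ nodes with edge weights $1/2$. Suppose that an $m$-state linear algorithm satisfies

$$
\mathbf{Err}^K\le\Lambda^2\left(C_{K,2}+\frac{E_K}{\mu^2n}\right)
$$

for all $K$ and all losses $f_i^k(x)=\frac\mu2(x-y_i^k)^2$ with $\mathbf y^1=\mathbf 0$. Then $\Lambda^2\ge c\,n^{1/(480m)}$.

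The proof is in Appendix C. For these losses $\mathbf{Reg}^K=\frac\mu2\mathbf{Err}^K$, so the result applies to the regret as well. On the cycle, $\chi=\Theta(n^2)$. Theorems 2 and 4 thus show that, for $m\ge8$, the best $m$-state linear algorithm loses a factor of $n^{\Theta(1/m)}$, up to constants. A bounded loss is possible exactly when $m=\Omega(\log n)$.

## V. Example: Tracking a Drifting Target

This comparison is analytical; no simulations are used. Take a torus of fixed dimension with uniform weights and even $n$. Let $f_i^k(x)=\frac\mu2(x-kp_i)^2$, where a uniformly random half of the $p_i$ equal $2$ and the rest equal $0$. Then $C_{K,2}=K$ and $D_{K,2}/n=\mu^2K$.

Consider the D-GE and D-EXTRA algorithms of [1], the latter with second mixing matrix $(\mathbf I+\mathbf W)/2$, and let $\alpha$ be any stable step size. In steady state, the network average lags the minimizer by $1/(\alpha\mu)$. The component $p_\lambda$ of the drift along an eigenvector with $\lambda>0$ produces a constant error $e_\lambda$. Substituting a constant into the two recursions gives

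$$
\lambda^2e_\lambda=\alpha\mu p_\lambda\quad\text{(D-GE)},\qquad\tfrac12\lambda e_\lambda=\alpha\mu p_\lambda\quad\text{(D-EXTRA)}.
$$

The expected squared error per node and round is therefore $(\alpha\mu)^{-2}+(\alpha\mu)^2S$, which is at least $2\sqrt S$. Here $S$ is the average of $\lambda^{-4}$ or of $4\lambda^{-2}$, respectively, over the nonzero eigenvalues. On a torus of dimension $\nu<2s$, the average of $\lambda^{-s}$ is $\Theta(n^{2s/\nu-1})$. Together with Corollary 1, applied with $L=2\mu$, this gives Table II.

**Table II.** Long-run expected regret per round.

| Algorithm | Cycle | 2-D torus | 3-D torus |
|---|---|---|---|
| D-GE, best stable step size | $\Omega(n^{7/2})$ | $\Omega(n^{3/2})$ | $\Omega(n^{5/6})$ |
| D-EXTRA, best stable step size | $\Omega(n^{3/2})$ | $\Omega(n^{1/2})$ | $\Omega(n^{1/6})$ |
| LGT, no tuning to the graph | $\mathcal O(n)$ | $\mathcal O(\log n)$ | $\mathcal O(1)$ |

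## VI. Conclusion

Decentralized online learning admits a regret bound in which the network appears only through the electrical energy of the gradient changes. A Legendre kernel attains the exact optimal coefficients for the tracking error. Logarithmic memory is necessary and sufficient to approach them with a linear time-invariant recursion.

Our converses have limits. Theorem 3 concerns guarantees that hold uniformly over networks and dimensions, so better constants may exist for a particular graph or in low dimension. Theorem 4 does not cover node-dependent or time-varying recursions. The exact coefficients for the regret itself, within the remaining factor of four, are open.

## Appendix A: Proof of Lemma 3

Fix a nonzero eigenvalue $\lambda$. Put $\xi=\sqrt\lambda\in[\chi^{-1/2},\sqrt2]$. For a scale $\omega\le1/2$, put $M=\max\{\omega,\xi\}$ and $Q=Q_\omega$.

With $\cos\theta=1-\lambda/2\ge0$, we have $Q=(1-\rho\zeta e^{\mathrm i\theta})(1-\rho\zeta e^{-\mathrm i\theta})$. For $|\zeta|\le1$, each factor has modulus at least $\omega$. The two moduli sum to at least $2\sin\theta\ge\sqrt2\,\xi$. Hence

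$$
|Q(\zeta)|\ge\omega M/\sqrt2,\qquad Q(1)=\omega^2+\rho\lambda\ge M^2/2.
$$

Also $|1-\rho\zeta|\le|Q|^{1/2}+\xi$, so

$$
\left|\frac{Q(\zeta)-Q(1)}{1-\zeta}\right|=\rho\,|(1-\rho\zeta)+\omega-\lambda|\le|Q|^{1/2}+4M.
$$

For $\psi_1=\omega\lambda/Q$ and $\psi_2=\omega^3\lambda/Q^2$, this yields

$$
\begin{aligned}
\left|\frac{\psi_1(\zeta)-\psi_1(1)}{1-\zeta}\right|&\le\frac{\omega\lambda\,(|Q|^{1/2}+4M)}{|Q|\,Q(1)}\le15,\\
\left|\frac{\psi_2(\zeta)-\psi_2(1)}{1-\zeta}\right|&\le\omega^3\lambda\,(|Q|^{1/2}+4M)\left(\frac1{|Q|^2Q(1)}+\frac1{|Q|\,Q(1)^2}\right)\le49\min\left\{\frac\omega\xi,\frac\xi\omega\right\}.
\end{aligned}
$$

In both lines the middle expression decreases in $|Q|$, and we evaluated it at $|Q|=\omega M/\sqrt2\le M^2$.

Consecutive scales $\omega_j$ have ratio $\Gamma=\chi^{1/(2J)}\ge2$, so $\sum_j\min\{\omega_j/\xi,\xi/\omega_j\}\le4$. We also have $\psi_1(1)\le2\omega$ and $\psi_2(1)\le4\xi\min\{\omega/\xi,\xi/\omega\}$. Therefore

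$$
|\Phi(\zeta)-\Phi(1)|\le211\,|1-\zeta|,\qquad0<\Phi(1)\le24.
$$

Let $B_0=1-(1-\beta\Phi(1))\zeta$, which has no zero in the closed disk. On the circle,

$$
|B_0|^2=(1-\beta\Phi(1))|1-\zeta|^2+\beta^2\Phi(1)^2\ge\tfrac12|1-\zeta|^2.
$$

It follows that $|B-B_0|\le300\beta|B_0|<|B_0|$ there. By Rouché's theorem, $B$ has no zero in the disk. Moreover, on the circle,

$$
|B|^2\ge(1-600\beta)|B_0|^2\ge q\,|1-\zeta|^2+0.4\,\beta^2\Phi(1)^2.
$$

It remains to bound $\Phi(1)$ from below. Since $\omega_*\le\xi/2$, the first term of (7) at $\zeta=1$ is at least $\frac45\omega_*=\frac25\chi^{-1/2}$.

If $J\ge1$, take the smallest $\omega_j$ that is at least $\xi/4$. Then $t=\omega_j/\xi$ lies in $[1/4,\Gamma/2]$. The corresponding term of (7) is at least $\xi t^3/(1+t^2)^2\ge\xi/(145\Gamma)$. ∎

## Appendix B: Proof of Theorem 3

We use four standard facts.

- **(F1)** If $F$ is bounded and analytic in the disk, and $|F|\le M|1-\zeta|$ almost everywhere on the circle, then the same bound holds in the disk [26].
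- **(F2)** If $F$ is bounded and analytic in the right half-plane, then $\log|F(1)|\le\frac1\pi\int\log|F(\mathrm iy)|\frac{dy}{1+y^2}$ [26].
- **(F3)** For a separately continuous convex-concave function on convex sets, infimum and maximum can be exchanged when the maximizing set is compact [27].
- **(F4)** For a centered Gaussian vector $\Xi$ and a fixed $y$, we have $\mathbb P(\|\Xi-y\|\le t)\le\mathbb P(\|\Xi\|\le t)$ [28].

Let $(a,b)$ be attainable for $\mathbf{Err}$. We may take $c_0>0$. We may also take $b>0$: if $b=0$ were attainable, then so would every small positive $b$ be, contradicting the bound on $b(\beta)$ computed in Corollary 3.

**Step 1: A Gaussian adversary.** Take the cycle on $n\ge3$ nodes with edge weights $1/2$. Its Laplacian has eigenvalues $1-\cos\theta$, where $\theta$ ranges over the *grid* $(2\pi/n)\mathbb Z$ modulo $2\pi$.

Let $\Omega_n$ be the compact set of tuples $(\zeta,\theta,X,G,V)$ with the following properties:

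- $|\zeta|=1$ and $\theta$ is on the grid;
- $X,G,V\in\mathbb C$ and $|X|^2+|G|^2+|V|^2=1$;
- $G=0$ if $\theta=0$, and $X=0$ if $\theta\ne0$.

A *local filter* is a finite sum $T(\zeta,\theta)=\sum_{l\ge1}\sum_{|j|\le l}t_{l,j}\zeta^le^{\mathrm ij\theta}$ with real coefficients. For a probability measure $\nu$ on $\Omega_n$, define

$$
\sigma^2(\nu)=\inf_T\int|T\cdot(X-\eta G+V)-X|^2\,d\nu.
$$

Define also

$$
\Psi=|1-\zeta|^2\big(a|X|^2+\ell(\theta)|G|^2\big),\qquad\ell(\theta)=\frac b{1-\cos\theta}+c_0\ \ (\theta\ne0),\qquad\ell(0)=0.
$$

We claim that

$$
q^2\sigma^2(\nu)>\int|V|^2d\nu\quad\Longrightarrow\quad\sigma^2(\nu)\le\int\Psi\,d\nu. \tag{15}
$$

View $L^2(\nu;\mathbb C)$ as a real Hilbert space. Apply an isonormal Gaussian process to the functions $X\zeta^{-k}e^{\mathrm i\theta i}$, $G\zeta^{-k}e^{\mathrm i\theta i}$ and $V\zeta^{-k}e^{\mathrm i\theta i}$. This produces jointly stationary real Gaussian fields, indexed by node $i$ and time $k$. Stack $d$ independent copies and scale by $d^{-1/2}$, to obtain vectors $X^k,G_i^k,V_i^k\in\mathbb R^d$. By the definition of $\Omega_n$, the first field does not depend on $i$, and $\sum_iG_i^k=0$.

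Put $o_i^k=X^k-\eta G_i^k+V_i^k$. Run the algorithm, answering each action $x_i^k$ with the vector $(x_i^k-o_i^k)/\eta$. By induction, $x_i^k$ is a function of

$$
\{o_j^t:\ t<k,\ \operatorname{dist}(i,j)\le k-t\}.
$$

For Gaussian variables, the best linear estimate is the conditional mean. So, given these observations, $X^k$ has independent Gaussian coordinates of variance at least $\sigma^2(\nu)/d$.

Choose $\epsilon>0$ with $q^2(1-\epsilon)\sigma^2>\int|V|^2d\nu$, and fix $K$. By (F4) and the law of large numbers, with probability tending to one as $d\to\infty$,

$$
\|x_i^k-X^k\|^2\ge(1-\epsilon)\sigma^2\quad\text{and}\quad\|V_i^k\|\le q\|x_i^k-X^k\|\qquad\text{for all }i\text{ and }k\le K.
$$

On this event, a scaled reflection gives a symmetric matrix $S_i^k$ with $\|S_i^k\|\le q$ and $S_i^k(x_i^k-X^k)=V_i^k$. The loss

$$
f_i^k(x)=\frac1{2\eta}(x-X^k)^{\mathsf T}(I-S_i^k)(x-X^k)+(G_i^k)^{\mathsf T}x
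$$

satisfies Assumption 1, and its gradient at $x_i^k$ is the answer that was given. The run is therefore a true run on these losses, with $x^{k,\star}=X^k$ and $\nabla f_i^k(x^{k,\star})=G_i^k$.

As $d\to\infty$, the right side of (13) converges in probability to $(K-1)\int\Psi\,d\nu$ plus a quantity independent of $K$. The left side is at least $K(1-\epsilon)\sigma^2$. Letting $K\to\infty$ and then $\epsilon\to0$ proves (15).

**Step 2: Reduction to one filter.** The separation argument here follows the lossless S-procedure of Megretski and Treil [23]. The function $\sigma^2$ is concave in $\nu$. Hence the set of pairs $(u,v)$ satisfying

$$
u\le\sigma^2(\nu)-q^{-2}\int|V|^2d\nu,\qquad v\le\sigma^2(\nu)-\int\Psi\,d\nu
$$

for some $\nu$ is convex. By (15), it misses the open positive quadrant. Separation gives $\tau_n\in[0,1]$ such that

$$
\sigma^2(\nu)\le\int\big(\tau_nq^{-2}|V|^2+(1-\tau_n)\Psi\big)\,d\nu\qquad\text{for all }\nu.
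$$

Apply (F3) to the local filters, with the $\ell_1$ norm on coefficients, and to the weakly compact set of measures. We obtain a local filter $T_n$ such that, everywhere on $\Omega_n$,

$$
|T_n\cdot(X-\eta G+V)-X|^2\le\tau_nq^{-2}|V|^2+(1-\tau_n)\Psi+1/n. \tag{16}
$$

Taking $X=G=0$ shows that $|T_n|^2\le\tau_n/q^2+1/n$ on the circle and the grid. For $n>2l$, the coefficient $t_{l,j}$ of $T_n$ is a Fourier coefficient of these values, so it obeys the same bound. Pass to a subsequence along which every coefficient converges and $\tau_n\to\tau$. Put $p=\tau/q^2$, and let $T$ be the limiting series. Its coefficients satisfy $|t_{l,j}|\le\sqrt p$.

Fix $\theta$ and choose grid points $\theta_n\to\theta$, with $\theta_n=0$ if $\theta=0$. Then $T_n(\cdot,\theta_n)$ converges weakly in $L^2$ of the circle to $T(\cdot,\theta)$, which is analytic and bounded by $\sqrt p$ in the disk.

Integrate (16) over an arbitrary measurable subset of the circle and use weak lower semicontinuity. Do this for a countable dense set of amplitudes, and extend by continuity and homogeneity. For almost every $\zeta$ on the circle and all $X,G,V\in\mathbb C$, we obtain

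$$
|T(\zeta,0)(X+V)-X|^2\le p|V|^2+a'|1-\zeta|^2|X|^2, \tag{17}
$$

$$
|T(\zeta,\theta)|^2|V-\eta G|^2\le p|V|^2+(1-\tau)\ell(\theta)|1-\zeta|^2|G|^2\qquad(\theta\ne0), \tag{18}
$$

where $a'=(1-\tau)a$.

**Step 3: The path-length coefficient.** Write $T_0=T(\cdot,0)$, so that $T_0(0)=0$. If $a'=0$, then (17) forces $T_0\equiv1$, which is impossible. If $p=0$, it forces $1\le a'|1-\zeta|^2$ almost everywhere, which is also impossible. Thus $a'>0$, $p>0$ and $\tau<1$.

By (17) and (F1), the function $U=(1-T_0)/(1-\zeta)$ is bounded and analytic. In particular, $T_0(\rho)\to1$ as $\rho\uparrow1$. Optimizing (17) over $X$ and $V$ gives

$$
|T_0/\zeta|^2/p+|U|^2/a'\le1
$$

on the circle, and hence in the disk by subharmonicity.

For $0<\rho<1$ we have $1=\rho\,(T_0(\rho)/\rho)+(1-\rho)U(\rho)$. The Cauchy–Schwarz inequality then gives $1\le p\rho^2+a'(1-\rho)^2$. Taking $\rho=a'/(p+a')$ yields $1/p+1/a'\le1$.

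So $p>1$, and we may define $\beta$ by $1-2\beta=1/p$. Since $1/p=q^2/\tau\in(q^2,1)$, this $\beta$ lies in the stated range. Moreover,

$$
1-\tau=\frac{1-2\beta-q^2}{1-2\beta},\qquad a'\ge\frac1{2\beta}.
$$

Together these give $a\ge a(\beta)$.

**Step 4: The energy coefficient.** For $\theta\ne0$, define $\rho_\theta\in(0,1)$ by

$$
\frac{(1-\rho_\theta)^2}{\rho_\theta}=\frac{p\eta^2}{(1-\tau)\ell(\theta)}.
$$

On the circle, $|1-\rho\zeta|^2=(1-\rho)^2+\rho|1-\zeta|^2$. Optimizing (18) over $V$ and $G$, and then applying (F1), gives

$$
|T(\zeta,\theta)|\le\sqrt p\,\frac{|1-\zeta|}{|1-\rho_\theta\zeta|}\qquad(|\zeta|<1). \tag{19}
$$

As $\theta\to0$, we have $1-\rho_\theta\sim\gamma|\theta|$, where $\gamma^2=p\eta^2/(2(1-\tau)b)$.

Locality now ties (19) to the behavior of $T$ at $\theta=0$. For $h>0$ and $\operatorname{Re}\alpha\ge0$ with $\alpha\ne0$, put

$$
F_h(\alpha)=\sum_{l\ge1}\sum_{|j|\le l}t_{l,j}\exp\left(-h^2l-\frac{h(l-j)\alpha}2-\frac{h(l+j)}{2\alpha}\right).
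$$

Because $|j|\le l$, the series converges uniformly. So $F_h$ is bounded and analytic in the right half-plane. Its values of interest are

$$
F_h(1)=T_0(e^{-h^2-h}),\qquad F_h(\mathrm iy)=T(e^{-h^2-\mathrm ih\omega},h\xi),
$$

where $\omega=(y-1/y)/2$ and $\xi=(y+1/y)/2$.

As $h\to0$, we have $F_h(1)\to1$. Also $|F_h(\mathrm iy)|\le\sqrt p$, and (19) gives

$$
\limsup_{h\to0}|F_h(\mathrm iy)|^2\le\frac p{1+\gamma^2\xi^2/\omega^2}.
$$

Apply (F2) and the reverse Fatou lemma. The substitution $y=\tan(\phi/2)$ gives $\omega/\xi=-\cos\phi$, and we find

$$
\log p\ge\frac1{2\pi}\int_{-\pi}^\pi\log\left(1+\frac{\gamma^2}{\cos^2\phi}\right)d\phi=2\log\left(\gamma+\sqrt{1+\gamma^2}\right).
$$

Thus $\gamma^2\le(p-1)^2/(4p)$. This is the same as $(1-\tau)b\ge\eta^2/(2\beta^2)$, that is, $b\ge b(\beta)$. Part 1 follows.

**Step 5: The regret.** Steps 2–4 use only (15). It therefore suffices to prove (15) for the pair $(8a/L,4b/L)$, with a new $c_0$, whenever $(a,b)$ is attainable for $\mathbf{Reg}$.

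Take $2M$ copies of the cycle, with $M=K^2$, and call them layers. Join corresponding nodes along a path, using the mixing matrix

$$
(1-\epsilon)\,\mathbf W_{\rm cycle}\otimes\mathbf I+\epsilon\,\mathbf I\otimes\mathbf W_{\rm path},
$$

where $\mathbf W_{\rm path}$ is any mixing matrix of the path. Use one sample of the Gaussian fields for all layers. In round $k$, treat node $i$ of layer $l$ as follows.

- If $l\le M-k$, answer as in Step 1. We call such a node *blind* in round $k$.
- If $M-k<l\le M$, use the loss $\frac L2\|x-X^k\|^2+(G_i^k)^{\mathsf T}x$.
- If $l>M$, use the loss $\frac L2\|x-X^k\|^2$.

Information travels at most one layer per round. So the action of a blind node depends only on answers given to blind nodes, and hence only on the observations listed in Step 1. That step therefore applies to all blind nodes.

The minimizer is again $X^k$. The Hessian of $f^k$ is now at least $\frac L2I$, because half of the nodes have Hessian $LI$. Consequently,

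$$
\mathbf{Reg}^K\ge\frac L4\cdot\frac{M-K}{2M}\cdot K(1-\epsilon)\sigma^2.
$$

Only half of the layers have nonzero optimal gradients. Routing each increment inside its own layer shows that the energy per node is at most $1/(2(1-\epsilon))$ times its value in Step 1. The gradient variation per node is exactly half of its value there. Letting $d\to\infty$, then $K\to\infty$, and then $\epsilon\to0$ proves the required form of (15). ∎

## Appendix C: Proof of Theorem 4

We show that the algorithm needs a pole at every time scale, and that $m$ poles cannot cover all of the scales. The last step adapts the idea behind Newman's lower bound for rational approximation of $|x|$ [24].

**Step 1: The transfer function.** In the eigenspace of $\mathbf W$ with eigenvalue $w$, put $A=A_0+wA_1$, and define $B$ and $C$ likewise. Then $\hat x=T\hat y$, where

$$
T(\zeta,w)=-\mu\zeta\,C\big(I-\zeta(A+\mu BC)\big)^{-1}B.
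$$

The coefficient of $\zeta^k$ has degree at most $2k$ in $w$. Write $T=\mathsf P/\mathsf Q$ with coprime real polynomials, each of degree at most $m$ in $\zeta$ and at most $2m$ in $w$.

Apply the hypothesis to inputs in one eigenspace at a time. The $\ell_2$ gain of a causal time-invariant system is the supremum of its transfer function in the disk. Hence, in the disk,

$$
|1-T(\zeta,1)|\le\Lambda|1-\zeta|,\qquad|T(\zeta,\cos\theta)|\le\frac{\Lambda|1-\zeta|}{\sqrt{1-\cos\theta}} \tag{20}
$$

for every nonzero $\theta$ on the grid $(2\pi/n)\mathbb Z$. Taking $\zeta=0$ gives $\Lambda\ge1$. Put $\tau=(\log n)/(240m)$. We may assume that $n$ is large, that $\Lambda\le n^{1/100}$ and that $\tau\ge1$, since otherwise the theorem is immediate.

Define

$$
S(\zeta,\theta)=\frac{\sin\theta\;T(\zeta,\cos\theta)}{1-\zeta}=\sum_{k\ge1}S_k(\theta)\zeta^k.
$$

Each $S_k$ is an odd trigonometric polynomial of degree at most $3k$. By (20), we have $|S|\le2\Lambda$ and $|S_k|\le2\Lambda$ on the grid. Also, $\sum_kS_k'(0)\zeta^k$ differs from $1/(1-\zeta)$ by at most $\Lambda$, so $|S_k'(0)|\le2\Lambda$.

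**Step 2: $S$ varies at every scale.** Let $N=\lfloor n/20\rfloor$ and $F=\sum_{k<N}(1-k/N)S_k\zeta^k$. As a Fejér mean, $F$ satisfies $|F|\le2\Lambda$ for $|\zeta|\le1$ and $\theta$ on the grid. Its degree in $\theta$ is at most $3N$, and $3N\pi/n<1/2$. Bernstein's inequality therefore gives $|F|\le4\Lambda$ for all real $\theta$.

For $|\zeta'|\le1$, the function $F(\zeta'e^{3\mathrm i\theta},\theta)$ is a polynomial in $e^{\mathrm i\theta}$. By the maximum principle and oddness, $|F|\le4\Lambda$ whenever $|\zeta|e^{3|\operatorname{Im}\theta|}\le1$.

Take $0<\rho<1$ and apply Cauchy's estimates on the disk $|\theta|\le(1-\rho)/3$. For $|\theta|\le(1-\rho)/6$, they give

$$
|F(\rho,\theta)-\theta\,\partial_\theta F(\rho,0)|\le\frac{72\Lambda\theta^2}{(1-\rho)^2}.
$$

Replacing $F$ by $S$ costs at most $2\Lambda/(N(1-\rho)^2)$, both for the value at a grid point and for the derivative at zero. So, for grid points $0<\theta\le(1-\rho)/6$,

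$$
\left|S(\rho,\theta)-\frac\theta{1-\rho}\right|\le\Lambda\theta+\frac{72\Lambda\theta^2}{(1-\rho)^2}+\frac{4\Lambda}{N(1-\rho)^2}. \tag{21}
$$

Let $\theta$ be a grid point with $t=\tan(\theta/2)\in[n^{-1/4}/e,\ e\,n^{-1/6}]$. Put

$$
\Upsilon=2000\Lambda,\qquad s=\Upsilon t,\qquad\rho(z)=\frac{1-z}{1+z},\qquad G(z)=S(\rho(z),\theta).
$$

By (21), we have $|\Upsilon G(s)-1|\le0.04+o(1)$ and $|\Upsilon G(2s)-\frac12|\le0.01+o(1)$, uniformly as $n\to\infty$. Hence

$$
|G(s)-G(2s)|\ge1/(3\Upsilon). \tag{22}
$$

**Step 3: Variation requires nearby poles.** By Bézout's theorem, $\mathsf P(\cdot,w)$ and $\mathsf Q(\cdot,w)$ have a common root for at most $9m^2$ values of $w$. Suppose that $w=\cos\theta$ is not one of them. Then (20) shows that $\mathsf Q(\cdot,w)$ has no zero in the closed disk, and that $\mathsf P(1,w)=0$.

Consequently, $\pi_w(z)=(1+z)^m\mathsf Q(\rho(z),w)$ has degree $m$, and all its zeros lie in the open left half-plane. Moreover, $G=u/\pi_w$ for a real polynomial $u$ of degree at most $m$. Set

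$$
\Theta(z)=\frac{\pi_w(-z)}{\pi_w(z)},\qquad\tilde G(z)=\frac{u(-z)}{\pi_w(z)}.
$$

Both functions are bounded and analytic in the right half-plane. On the imaginary axis, $|\Theta|=1$, $|\tilde G|\le2\Lambda$ and $G=\Theta\,\overline{\tilde G}$.

Work in $L^2$ of the Poisson measure of the point $s$. There, $G-G(s)$ is orthogonal to the conjugates of bounded analytic functions. So

$$
\|G-G(s)\|^2\le\big\|G-\Theta(s)\overline{\tilde G}\big\|^2\le4\Lambda^2\|\Theta-\Theta(s)\|^2=4\Lambda^2\big(1-\Theta(s)^2\big).
$$

The Poisson kernel of $2s$ is at most twice that of $s$. Thus $|G(2s)-G(s)|^2\le8\Lambda^2(1-\Theta(s)^2)$. Combining this with (22) gives

$$
1-\Theta(s)^2\ge c/\Lambda^4. \tag{23}
$$

**Step 4: Some scale has no nearby pole.** We have $\cos\theta=w(t):=(1-t^2)/(1+t^2)$, which is even in $t$. The function

$$
\Pi(t)=(1+t^2)^{2m}\,\pi_{w(t)}(\Upsilon t)
$$

is a nonzero polynomial of degree at most $5m$, and $\Theta(s)=\Pi(-t)/\Pi(t)$.

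Let $u_l$ be the logarithms of the moduli of the nonzero roots of $\Pi$. The corresponding root contributes a factor of at least $\tanh(|\log t-u_l|/2)$ to $|\Theta(s)|$. Therefore

$$
|\Theta(s)|\ge1-2\sum_le^{-|\log t-u_l|}. \tag{24}
$$

The interval $[-\frac14\log n,-\frac16\log n]$ has length $20m\tau$. Remove from it all points within $\tau$ of some $u_l$. The remainder has measure at least $10m\tau$, and the integral of $\sum_le^{-|u-u_l|}$ over it is at most $10me^{-\tau}$. Since $\tau\ge1$, the remainder contains a point $u_0$ at which this sum is at most $e^{-\tau}$.

At least $cn^{3/4}$ grid points satisfy $|\log t-u_0|\le1$. As $m\le\log n$, one of them avoids the $9m^2$ exceptional values of Step 3. At that point, (24) gives $1-\Theta(s)^2\le4e^{1-\tau}$. By (23), $\Lambda^4\ge ce^\tau$, which is $\Lambda^2\ge c\,n^{1/(480m)}$. ∎
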